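\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lin}{N^{\mathrm{lin}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}

\title{Depth, transport mappings, and the optimal widths\\ for universal approximation by neural tangent kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how wide a linearized ReLU network must be to approximate continuous functions when no node may move more than a constant distance from random initialization. For one hidden layer, Ji, Telgarsky, and Xian showed that roughly $\delta^{-10d}$ nodes suffice, where $\delta$ is the continuity scale of the target. Here it is shown that in any fixed dimension $d\ge2$ and at any fixed depth, if $n\le\delta^{-d}$ nodes lie beneath the last hidden layer, then that layer needs
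\[
\max\bigl\{\delta^{-2d}\,n^{-2(d-1)},\ \delta^{-(d+1)}\bigr\}
\]
nodes, up to logarithms. Two hidden layers attain this whole trade-off, with an arbitrarily small loss in the exponent. In particular, a frozen random layer of only $\delta^{-1/2}$ nodes lowers the exponent from $2d$ to $d+1$, even though deep and shallow tangent kernels are known to give essentially the same Hilbert space. The main tool is a cancellation estimate for integrals along the activation boundary of a second-layer node.
\end{abstract}

\section{Main result and overview}

Fix a ReLU network with $H$ hidden layers of widths $n_1,\dots,n_{H-1}$ and $n_H=m$, namely
\begin{equation}\label{eq:net}
\begin{gathered}
N(x;W):=\frac{\eps}{\sqrt m}\sum_{j=1}^m s_j\,\sigma\bigl(\ip{w_j}{\psi_{H-1}(x)}\bigr),\\
\psi_0(x):=\tilde x:=(x,1),\qquad
\psi_l(x):=\Bigl(\sqrt{2/n_l}\;\sigma\bigl(W_l\psi_{l-1}(x)\bigr),\,1\Bigr).
\end{gathered}
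\end{equation}
Here $\sigma(z)=\max\{0,z\}$, the matrices $W=(W_1,\dots,W_H)$ have independent standard Gaussian entries, the $w_j$ are the rows of $W_H$, and the $s_j$ are independent uniform signs. The \emph{neural tangent kernel (NTK)} model is the linearization
\[
\lin(x;W'):=N(x;W)+\ip{W'-W}{\nabla_WN(x;W)}.
\]
The \emph{movement} of $W'$ is the largest Euclidean norm of a row of any $W_l'-W_l$, that is, the largest distance travelled by a single node.

For $H=1$, Ji, Telgarsky, and Xian \cite{jtx} approximate a continuous function by sampling from a \emph{transport mapping} $\mathcal T$, which moves $w_j$ by $s_j\mathcal T(w_j)/(\eps\sqrt m)$. The governing quantity is $B=\sup_w\|\mathcal T(w)\|$: width $(B/\eps)^2$ gives error about $\eps$ and movement at most one. If the target varies by at most $\eps$ over distance $\delta$, their width is about $\delta^{-10(d+1)}$. They ask how far this can be lowered, and what role is played by the per-node constraint. They also look for a way to control $B$ through the reproducing kernel Hilbert space (RKHS) norm, which would correspond to width $\delta^{-(d+1)}$.

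\paragraph{Contributions.} This work finds the best width obtainable from any architecture \eqref{eq:net} of fixed depth. The answer depends only on the number of nodes beneath the last hidden layer,
\[
n:=\max\{1,\ n_1+\dots+n_{H-1}\},\qquad\text{through}\qquad
R(\delta,n):=\max\bigl\{\delta^{-d}n^{-(d-1)},\ \delta^{-(d+1)/2}\bigr\}.
\]
\begin{description}
\item[Transport mappings above a frozen layer (cf.\ Theorem~\ref{thm:transport}).]
With two hidden layers, every such target has a transport mapping with $B\approx\eps R(\delta,n)$. It moves only the biases of the second layer. The RKHS rate is reached as soon as $n\ge\delta^{-1/2}$.
\item[Matching lower bounds at every depth (cf.\ Theorem~\ref{thm:lower}).]
Width about $R(\delta,n)^2$ is necessary however the $n$ nodes are arranged in layers. This holds even if all hidden weights move, with full knowledge of the initialization. In particular, no shallow construction can improve on the exponent $2d$.
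\item[Cancellation along a random boundary (cf.\ Theorem~\ref{thm:cancel}).]
The upper bound rests on an estimate for all moments of an oscillatory integral along the zero set of a second-layer node. It holds for every bounded integrand, at finite width.
\end{description}

The cancellation estimate is the subject of Section~\ref{sec:cancel}, the transport mappings are built in Section~\ref{sec:transport}, and the lower bounds follow in Section~\ref{sec:lower}. Section~\ref{sec:open} lists open problems. The body explains each argument, and the appendices contain the remaining proofs in full.

\subsection{Notation, intuition, and main result}

The dimension $d\ge2$ is fixed, $\B$ is the closed unit ball of $\R^d$, $G$ is the standard Gaussian law, and $\sigma'(z):=\one[z\ge0]$. Positive constants $c,C$ may change from line to line. They may depend on $d$ and on fixed parameters such as $H$, but never on $\eps$, $\delta$, or the widths. The class of targets is
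\[
\cC(\eps,\delta):=\bigl\{f\in C(\B):\ |f(0)|\le\eps/\delta,\ \ |f(x)-f(y)|\le\eps\text{ whenever }\|x-y\|\le\delta\bigr\}.
\]
For instance, a $1$-Lipschitz function with $|f(0)|\le1$ lies in $\cC(\eps,\eps)$.

Write $\psi:=\psi_{H-1}$, and let $g(x):=\ip{w}{\psi(x)}$ with $w\sim G$ be a node of the last hidden layer. In the NTK, this node acts through the indicator $\sigma'(g)$. To see informally where $R$ comes from, test this indicator against a plane wave of frequency $k=1/\delta$.

If $H=1$, the boundary $\{g=0\}$ is flat. The correlation has order $1/k$ when the boundary is aligned with the wave fronts, which has probability $k^{1-d}$, and is much smaller otherwise. Its mean absolute value is thus about $k^{-d}$, while its root mean square is about $k^{-(d+1)/2}$. An RKHS bound permits large movements of the few aligned nodes, and so is governed by the root mean square. A bound on every node is governed by the mean.

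With $n$ nodes underneath, the boundary is bent into about $n^{d-1}$ flat pieces. Each contributes about $k^{-d}$ to the mean, while the root mean square does not change. The mean therefore grows like $n^{d-1}k^{-d}$ until it meets the root mean square at $n=\sqrt k$. Its reciprocal is $R(\delta,n)$. Most of the work lies in showing that no target, however curved or rough, is harder than a plane wave.

\begin{theorem}[Consequence of Theorems~\ref{thm:transport} and~\ref{thm:lower}]\label{thm:main}
Let $\eps>0$, $\delta,\rho\in(0,1]$, and $\eta\in(0,1)$.
\begin{enumerate}
\item Let $\gamma\in(0,1)$, $H=2$, $n\ge n_0(d,\gamma,\eta)$, and
\[
m\ \ge\ (n/\delta)^{2\gamma}\,\frac{R(\delta,n)^2}{\rho^2}.
\]
Let $f\in\cC(\eps,\delta)$, and let $P$ be a probability measure on $\B$. With probability at least $1-3\eta$, there is $W'$ of movement at most $\rho$, differing from $W$ only in the second-layer biases, with
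\[
\|f-\lin(\cdot;W')\|_{L_2(P)}\le3\eps/\sqrt\eta .
\]
If $\rho\le\delta(\delta/n)^\gamma$, then also $\|f-N(\cdot;W')\|_{L_2(P)}\le3\eps/\sqrt\eta$.
\item Let $H\ge1$ and $A\ge1$, and let $P$ be uniform on the cube $\cX:=[-d^{-1/2},d^{-1/2}]^d$. There is $c=c(d,H,A,\eta)>0$ such that if $\delta\le c$, $n\le\delta^{-d}$, and
\[
m\ \le\ \frac{c}{\ln^{2(d+H+1)}(1/\delta)}\cdot\frac{R(\delta,n)^2}{\rho^2},
\]
then some $f\in\cC(\eps,\delta)$ has the following property. With probability at least $1-\eta$, every $W'$ of movement at most $\rho$ satisfies $\|f-\lin(\cdot;W')\|_{L_1(P)}>A\eps$.
\end{enumerate}
\end{theorem}

To read off the consequences, take $\rho=1$ and ignore arbitrarily small powers of $\delta$. A shallow NTK needs $\delta^{-2d}$ nodes. With a frozen layer of $\delta^{-1/2}$ nodes inserted, $\delta^{-(d+1)}$ suffice. The deeper model has $\delta^{-(d+3/2)}$ weights in total, so it is smaller by that count too, for every $d\ge2$. At width $\delta^{-(d+3)}$ the movement is about $\delta$, and the ReLU network and its linearization approximate $f$ at the same weights.

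\subsection{Related work}

\paragraph{The NTK and per-node bounds.}
The linearized model is due to the optimization literature \cite{jgh,cob}. Uniform bounds on infinite width weights are a standard hypothesis there and for random features \cite{rr,jt}. The closest work is \cite{jtx}, from which the present paper takes the scaling in \eqref{eq:net}, the quantity $B$, the sampling scheme, and the use of transports that move only biases.

\paragraph{Depth in the kernel regime.}
Bietti and Bach \cite{bb} and Chen and Xu \cite{cx} proved that on the sphere, deep and shallow ReLU tangent kernels have the same RKHS, up to parity. Theorem~\ref{thm:main} is consistent with this, since it constrains a supremum rather than a Hilbert norm. A frozen random layer is shown to help a quadratic Taylor model in \cite{cbl}, and \cite{tian} separates depths in other kernel models through their RKHS norms.

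\paragraph{Approximation literature.}
The RKHS rate $\delta^{-(d+1)/2}$ for Lipschitz targets goes back, up to logarithms, to Bach \cite{bach}. Shallow models with $L_p$ coefficient densities are studied in \cite{cmm,clw}. For $1<p<\infty$, He and Tian \cite{ht} show that such densities lose exactly $(d-1)|1/2-1/p|$ derivatives against the case $p=2$. The formal limit $p=\infty$ of their result predicts the shallow value $R(\delta,1)=\delta^{-d}$. The subject here is how, and how quickly, a finite random layer removes this loss.

\paragraph{Random geometry.}
Several tools are adapted from other settings. Moment bounds for oscillatory integrals of Gaussian processes follow Kahane \cite{kahane}. Lemma~\ref{lem:lnd} is a finite width form of the local nondeterminism of Berman and Pitt \cite{berman,pitt}. The lower bound counts vertices by integrating over biases, as Hanin and Rolnick do \cite{hr}, and uses a version of the average Fourier decay of polyhedra due to Brandolini, Colzani, and Travaglini \cite{bct}. The versions needed here are proved below.

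\section{Cancellation along a random boundary}\label{sec:cancel}

In this section and the next, $H=2$ and $\Omega:=[-8,8]^d$. Each row $u_i$ of $W_1$ defines a \emph{hyperplane} $\{y:\ip{u_i}{\tilde y}=0\}$. Let $J(y)\in\R^{(n+1)\times(d+1)}$ have rows $\sqrt{2/n}\,\sigma'(\ip{u_i}{\tilde y})u_i^\top$ for $i\le n$ and last row $e_{d+1}^\top$, so that $\psi(y)=J(y)\tilde y$. Only three properties of the first layer are needed.

\begin{definition}
The first layer is \emph{regular} if the following hold, with $C_0$ a constant depending on $d$.
\begin{enumerate}
\item[(R1)] $\max_i\|u_i\|\le\ln n$.
\item[(R2)] Every intersection $E\subseteq\R^{d+1}$ of at most $2d+2$ halfspaces satisfies
\[
\tfrac12nG(E)-C_0\ln n\le\#\{i:u_i\in E\}\le2nG(E)+C_0\ln n.
\]
\item[(R3)] $\|J(y)^\top J(y)-\Sigma\|\le n^{-1/3}$ for all $y$, where $\Sigma:=\operatorname{diag}(1,\dots,1,2)$.
\end{enumerate}
\end{definition}

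\begin{lemma}\label{lem:regular}
For a suitable $C_0$, the first layer is regular with probability tending to one as $n\to\infty$.
\end{lemma}

Fix a regular first layer, so that expectations are over $w=(a_1,\dots,a_n,b)\sim G$ alone. Throughout Sections~\ref{sec:cancel} and~\ref{sec:transport} and their proofs, $n$ is assumed to exceed a threshold depending only on $d$ and the fixed parameters $q,\gamma,\alpha$ of the statement at hand.

Choose a smooth $\nu\ge0$ supported in $[1,2]$, and define the Schwartz function
\begin{equation}\label{eq:K}
K(t):=\int\nu(\lambda)\sin(\lambda t)\,d\lambda,
\qquad\text{normalized by}\qquad
\frac{(2\pi)^{(d-1)/2}}{\sqrt2}\int\frac{\nu(\lambda)}{\lambda^{d+1}}\,d\lambda=1 .
\end{equation}
The transport mappings will be sums of integrals of the following form.

\begin{theorem}\label{thm:cancel}
Fix an even integer $q\ge2$ and $\gamma\in(0,1)$. For every $h\in(0,1]$ and every measurable $V:\Omega\to\R^d$ with $\|V\|\le1$,
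\[
X:=\int_\Omega\ip{V(y)}{\nabla g(y)}\,K'\bigl(g(y)/h\bigr)\,dy
\qquad\text{satisfies}\qquad
\|X\|_{L_q(G)}\le C\,(n/h)^\gamma\,h^{d+1}R(h,n).
\]
\end{theorem}

The integrand is concentrated on a layer of thickness about $h$ around $\{g=0\}$, so without cancellation $X$ would have order $h$. The theorem improves this to $\max\{hn^{1-d},h^{(d+1)/2}\}$. The source of the cancellation is that the affine piece of $g$ at $y$,
\[
\ell_y(x):=\ip{w}{J(y)\tilde x},
\]
remains random after $g$ has been observed near several other points.

\begin{lemma}\label{lem:lnd}
Fix $q$. Let $r\ge1/n$ and $Cr\ln n\le t\le\operatorname{diam}\Omega$. Let $y_0,\dots,y_k\in\Omega$ with $0\le k\le q$ and $\|y_j-y_0\|\ge t$ for $j\ge1$. Let $I$ be a set of indices whose hyperplanes each pass within distance $r$ of one of $y_0,\dots,y_k$. Conditionally on $\ell_{y_1},\dots,\ell_{y_k}$ and $(a_i)_{i\in I}$, the vector $(\ell_{y_0}(y_0),\nabla\ell_{y_0})$ is Gaussian with covariance at least $c\operatorname{diag}(t^3,t,\dots,t)$.
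\end{lemma}

To prove Theorem~\ref{thm:cancel}, the integral is split over cubes of diameter $r\approx\max\{1/n,h^{2/3}\}$, and the $q$th power is expanded. A term containing an isolated cube is negligible, because $K'$ oscillates on a shorter scale than the remaining uncertainty in $g$. In every other term, each cluster of nearby cubes has at least two members. Two of them are estimated by Plancherel's theorem, which produces $h^{(d+1)/2}$. The rest are estimated without cancellation, which produces $hr^{d-1}$. These are the two branches of $R$.

\section{Transport mappings for continuous functions}\label{sec:transport}

A transport $\mathcal T(w)=(0,\dots,0,p(w))$ has infinite width NTK $x\mapsto\E\,p(w)\sigma'(g(x))$. For bounded $F:\Omega\to\R$, the choice $p(w)=h^{-d-1}\int_\Omega F(y)K(g(y)/h)\,dy$ yields the function
\[
\cA_hF(x):=\int_\Omega\kappa_h^0(x,y)F(y)\,dy,
\qquad\text{where}\quad
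\kappa_h^z(x,y):=h^{-d-1}\,\E\bigl[K(g(y)/h)\,\sigma'(g(x)+z)\bigr].
\]
The shift $z$ will be used to compare the network with its linearization. As $g(x)$ and $g(y)$ are jointly Gaussian, this kernel can be computed, and it is an approximate identity at scale $h$.

\begin{lemma}\label{lem:kernel}
For $x\in\B$, $y\in\Omega$, and $h\in(0,1]$, put $\omega_h:=h^{-d}\exp(-c\|x-y\|^2/h^2)$. The kernel is Lipschitz in $x$, and
\[
|\kappa_h^0|\le C\omega_h,\qquad
\|\nabla_x\kappa_h^0\|\le C\omega_h/h,\qquad
|\kappa_h^z-\kappa_h^0|\le C|z|\,\omega_h/h .
\]
Moreover, $\sup_\B|\cA_h1-1|\le o_n$ for all $h\le t_0:=\ln^{-8}n$, where $o_n\to0$ depends only on $n$ and $d$.
\end{lemma}

When $F=h\dv V$, an integration by parts turns $p$ into the integral of Theorem~\ref{thm:cancel}. The next lemma writes any H\"older function as a sum of such terms. It starts from a standard multiscale decomposition, and removes the error made by $\cA_h$ with a Neumann series.

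\begin{lemma}\label{lem:decomp}
Fix $\alpha\in(0,1)$, and let $\|f\|_*:=\sup|f|+t_0^\alpha\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|^\alpha$. There is a constant $\theta\in(0,1)$ such that, with $h_j:=\theta t_02^{-j}$, every $f:\B\to\R$ with $\|f\|_*<\infty$ can be written as
\[
f=\sum_{j\ge0}\cA_{h_j}F_j,\qquad F_j=h_j\dv V_j,\qquad
\|F_j\|_\infty+t_0\|V_j\|_\infty\le C\,2^{-j\alpha}\|f\|_*,
\]
where each $V_j$ is smooth and compactly supported in the interior of $\Omega$.
\end{lemma}

Stopping the series near scale $\delta$ gives a transport whose high moments are small. It can then be clipped at negligible cost, and even rounded to two values.

\begin{theorem}\label{thm:transport}
Fix $\gamma\in(0,1)$, let the first layer be regular with $n\ge n_0(d,\gamma)$, and let $\delta\in(0,1]$. Set
\[
B:=\eps\,(n/\delta)^\gamma R(\delta,n).
\]
For every $f\in\cC(\eps,\delta)$ there is $p:\R^{n+1}\to\{-B,B\}$ with
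\[
\bigl|f(x)-\E\,p(w)\,\sigma'(g(x)+z)\bigr|\le\eps
\qquad\text{for all }x\in\B\text{ and }|z|\le\delta(\delta/n)^\gamma .
\]
\end{theorem}

It remains to sample.\footnote{The comparison between network and linearization in \cite[Section 2]{jtx} is not used. Its proof in \cite[Appendix C]{jtx} defines a function with a factor $m$ and omits that factor when bounding its mean. The argument here is independent, and requires the smaller movement stated in Theorem~\ref{thm:main}.}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
With probability at least $1-\eta$ the first layer is regular; condition on it. Take $p$ from Theorem~\ref{thm:transport}, and add $s_jp(w_j)/(\eps\sqrt m)$ to the bias of node $j$. The movement is $\rho':=B/(\eps\sqrt m)\le\rho$. Averaging over the signs, and using $|p|=B$,
\[
\E\lin(x;W')=\E\,p(w)\sigma'(g(x)),\qquad
\E N(x;W')=\frac1{2\rho'}\int_{-\rho'}^{\rho'}\E\,p(w)\sigma'(g(x)+z)\,dz .
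\]
The first mean is within $\eps$ of $f(x)$, and so is the second if $\rho\le\delta(\delta/n)^\gamma$.

Both models are sums of $m$ independent terms, bounded in absolute value by $\eps(\sigma(\ip{w_j}{\psi(x)})+1)/\sqrt m$. By (R3), $\|\psi(x)\|^2\le4$ on $\B$, so both variances are at most $(\sqrt2+1)^2\eps^2\le6\eps^2$. The expected squared $L_2(P)$ errors are therefore at most $7\eps^2$, and Markov's inequality applies to each.
\end{proof}

\section{Lower bounds via plane waves}\label{sec:lower}

The depth and all widths are now arbitrary, and $P$ is uniform on $\cX$.

\begin{theorem}\label{thm:lower}
Fix $H\ge1$, $A\ge1$, and $\eta\in(0,1)$. For all sufficiently small $\delta$ and all widths, there is $\xi\in\R^d$ such that $f(x):=8A\eps\cos\ip\xi x$ lies in $\cC(\eps,\delta)$ and has the following property. With probability at least $1-\eta$, the movement $\rho$ of every $W'$ with $\|f-\lin(\cdot;W')\|_{L_1(P)}\le A\eps$ satisfies
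\[
\rho\Bigl[\sqrt m\,\min\bigl\{\delta^{(d+1)/2},\ \delta^dn^{d-1}\ln^{d+H+1}(1/\delta)\bigr\}+\sqrt n\,\delta^{(d+1)/2}\Bigr]\ge c .
\]
\end{theorem}

If $n\le\delta^{-d}$ and $\rho\le1$, the last term contributes at most $\sqrt\delta$, and part 2 of Theorem~\ref{thm:main} follows. With no restriction on $n$, the theorem gives $(m+n)\rho^2\ge c\,\delta^{-(d+1)}$. Thus the total number of nodes used by two hidden layers is optimal among all architectures of fixed depth, up to the small loss in the exponent.

The proof picks the frequency at random. Let $k\ge2$, let $\xi$ be uniform on $[k,2k]^d$ and independent of the network, and write $\widehat U(\xi):=\int U(x)e^{-i\ip\xi x}dP(x)$. The two quantities from the introduction are bounded in turn. The first is the root mean square, which is a finite width counterpart of the eigenvalue decay in \cite{bb}.

\begin{lemma}\label{lem:rms}
If $U(x)$ is the gradient of $N(x;W)$ with respect to the weights of one node in layer $l$, then $\E\|\widehat U(\xi)\|^2\le C\eps^2k^{-d-1}/n_l$. Also, $\E|\widehat{N(\cdot;W)}(\xi)|^2\le C\eps^2k^{-d-1}$.
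\end{lemma}

The second is the mean. It is bounded by counting the flat pieces of $\{g=0\}$, whose expected number is $O(n^{d-1})$ at any fixed depth.

\begin{lemma}\label{lem:mean}
Suppose $n\le k$, and let $U:=\psi\,\sigma'(g)$. There is an event $\mathcal E$, determined by $W_1,\dots,W_{H-1}$ and of probability at least $1-1/k$, such that
\[
\E\bigl[\one_{\mathcal E}\|\widehat U(\xi)\|\bigr]\le C\,k^{-d}n^{d-1}\ln^{d+H+1}k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k:=1/(16A\sqrt d\,\delta)$. For every $\xi\in[k,2k]^d$, the function $f$ is $(\eps/\delta)$-Lipschitz. For small $\delta$ it lies in $\cC(\eps,\delta)$, and $\operatorname{Re}\widehat f(\xi)=4A\eps(1+O(1/k))\ge3A\eps$. Let $U_v$ be the gradient belonging to node $v$. Error at most $A\eps$ forces
\[
2\eps\le|\widehat{\lin(\cdot;W')}(\xi)|\le|\widehat{N(\cdot;W)}(\xi)|+\rho\sum_v\|\widehat U_v(\xi)\| .
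\]
By Lemmas~\ref{lem:rms} and~\ref{lem:mean} and Markov's inequality, the following holds with probability at least $1-\eta$ over $\xi$ and the network. The first term on the right is at most $\eps$, and
\[
\sum_v\|\widehat U_v(\xi)\|\le C\eps\Bigl[\sqrt m\,\min\bigl\{k^{-(d+1)/2},\ k^{-d}n^{d-1}\ln^{d+H+1}k\bigr\}+\sqrt n\,k^{-(d+1)/2}\Bigr].
\]
(If $n>k$, the minimum is its first entry, and Lemma~\ref{lem:mean} is not needed.) By Fubini's theorem, some fixed $\xi$ achieves the same probability over the network alone.
\end{proof}

\section{Open problems}\label{sec:open}

The upper and lower bounds agree in their exponents, but differ by $(n/\delta)^{2\gamma}$ and logarithms. Is $B=O(\eps\delta^{-(d+1)/2})$ achievable with a wide first layer? The constants were also not tracked in $d$, and the picture may change when $d$ grows with $1/\delta$.

The lower bound concerns the linearized model. In the ReLU network itself, a node that moves farther than $\delta$ can reshape its boundary to fit the target. What is the trade-off between $n$ and $m$ in that regime?

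Finally, the result is about approximation. Does gradient descent above a narrow frozen layer also spread its movement evenly over the nodes, and so remain in the NTK regime at a smaller width than it does in a shallow network?

\appendix

\section{Technical lemmas}

One Gaussian tail bound is used repeatedly. If $M$ has $d+1$ columns and $w\sim G$, then a union bound over the columns gives
\begin{equation}\label{eq:tail}
\Pr\bigl[\|M^\top w\|>\lambda\|M\|_F\bigr]\le2(d+1)e^{-\lambda^2/2}.
\end{equation}

\paragraph{The first layer.}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(R1) follows from a union bound. The sets in (R2) form a class whose VC dimension depends only on $d$. Let $G_n$ be the empirical law of the $u_i$. The relative deviation inequalities \cite[Theorem 5.1]{bbl} state that with probability at least $1-2/n$, all sets $E$ in such a class satisfy
\[
G(E)-G_n(E)\le C\sqrt{G(E)\ln n/n},\qquad G_n(E)-G(E)\le C\sqrt{G_n(E)\ln n/n}.
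\]
These imply (R2). For (R3), the symmetry $u\mapsto-u$ gives $\E J(y)^\top J(y)=\Sigma$. As $y$ varies, $n$ affine functions on $\R^d$ have $O(n^d)$ sign patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore bound the expected uniform deviation of each entry by $C\sqrt{\ln n/n}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:geom}
For a regular first layer, large $n$, and $x,y\in\Omega$:
\begin{enumerate}
\item at most $C(nt+1)\ln n$ hyperplanes meet any set of diameter $t$;
\item $\|J(x)-J(y)\|_F^2\le C(\|x-y\|+1/n)\ln^3n$;
\item $1\le\|\psi(x)\|\le C$, and $c\|x-y\|\le\|\psi(x)-\psi(y)\|\le C\|x-y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If hyperplane $i$ meets a set of diameter $t$ containing $y$, then $|\ip{u_i}{\tilde y}|\le t\ln n$ by (R1). This slab has Gaussian measure at most $t\ln n$, so (R2) gives the first part. Row $i$ of $J(x)-J(y)$ is zero unless hyperplane $i$ meets the segment $[x,y]$, and its squared norm is at most $2\ln^2n/n$. This gives the second part.

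The upper bounds in the third part follow from (R3), and $\|\psi\|\ge1$ because its last coordinate is $1$. For the remaining bound, consider the box of $u=(v,\beta)$ with $\|v-(x-y)/\|x-y\|\|_\infty\le1/(2\sqrt d)$ and $\beta\in[16\sqrt d,16\sqrt d+1]$. By (R2) it contains at least $cn$ of the $u_i$. Each is active on all of $\Omega$, and has $\ip v{x-y}\ge\|x-y\|/2$.
\end{proof}

\paragraph{Fourier transforms.}

\begin{lemma}\label{lem:planch}
Let $Q\subset\R^d$ be a cube with center $y_Q$, let $e:Q\to\R$ be measurable, and let $F\in L_2(Q)$. Define
\[
Y_F(\beta,\xi):=\int_QF(y)\,K'\Bigl(\frac{\beta+\ip\xi{y-y_Q}+e(y)}h\Bigr)dy .
\]
Then $\iint|Y_F|^2\,d\beta\,d\xi\le Ch^{d+1}\|F\|_{L_2}^2$, with $C$ independent of $e$.
\end{lemma}

\begin{proof}
Write $K'(t)=\int\nu_1(\lambda)e^{i\lambda t}d\lambda$, where $\nu_1(\lambda)=|\lambda|\nu(|\lambda|)/2$. Plancherel's theorem in $\beta$ gives
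\[
\int|Y_F|^2d\beta=2\pi h\int\nu_1(\lambda)^2\Bigl|\int_QF(y)e^{i\lambda e(y)/h}e^{i\lambda\ip\xi y/h}dy\Bigr|^2d\lambda .
\]
By Plancherel's theorem in $\xi$, the squared modulus integrates to $(2\pi h/|\lambda|)^d\|F\|_{L_2}^2$. Finally, $|\lambda|\ge1$ on the support of $\nu_1$.
\end{proof}

\begin{lemma}\label{lem:simplex}
Let $S\subset\R^j$ be a simplex of diameter at most $2$, with $1\le j\le d$. Let $U$ be an affine map into a Euclidean space with $\|U\|\le1$ on $S$. For $k\ge2$,
\[
\int_{\|\xi\|\le k}\Bigl\|\int_SU(x)e^{-i\ip\xi x}dx\Bigr\|\,d\xi\le C\ln^{j+1}k .
\]
\end{lemma}

\begin{proof}
Expanding $U$ in the barycentric coordinates $\lambda_0,\dots,\lambda_j$ reduces the claim to $U=\lambda_0$. Write $S=x_0+MS_0$, with $S_0$ the standard simplex and $\|M\|\le C$. The substitutions $x=x_0+Mx'$ and $\xi'=M^\top\xi$ have cancelling Jacobians, so it suffices to treat $S_0$ and $\|\xi'\|\le Ck$.

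Let $\tau$ be the trapezoid function equal to $1$ on $[0,1]$ and to $0$ outside $[-k^{-j},1+k^{-j}]$. Its Fourier transform at $t$ is at most $C\min\{1,|t|^{-1},k^jt^{-2}\}$ in modulus, and so has $L_1$ norm at most $C\ln k$. Fix $\phi\in C_c^\infty(\R^j)$ equal to $\lambda_0$ on $S_0$. By Fourier inversion of each factor, $\phi\prod_{l=0}^j\tau(\lambda_l)$ is a superposition of modulations of $\phi$ with total mass at most $C\ln^{j+1}k$. The same bound therefore holds for the $L_1$ norm of its Fourier transform. This function differs from $\lambda_0\one_{S_0}$ by $O(k^{-j})$ in $L_1$, which changes the integral over $\|\xi'\|\le Ck$ by $O(1)$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:cancel}}

The first proof finds first-layer nodes which pass on either side of $y_0$, but cannot be told apart by their activations at the other points.

\begin{proof}[Proof of Lemma~\ref{lem:lnd}]
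Write $\zeta\in\R^{d+1}$ as $\zeta=\lambda\tilde y_0+(z,0)$, and put $\|\zeta\|_t^2:=t^2\lambda^2+\|z\|^2$. Then $\ip w{J(y_0)\zeta}=\lambda\ell_{y_0}(y_0)+\ip z{\nabla\ell_{y_0}}$. The conditional variance of $\ip w{J(y_0)\zeta_0}$ is the squared distance from $J(y_0)\zeta_0$ to the span of the observed directions. It therefore suffices to show, for all $\zeta_0,\dots,\zeta_k$, that
\begin{equation}\label{eq:lnd}
\frac1n\sum_{i\notin I}\Bigl(\sum_{j=0}^k\sigma'(\ip{u_i}{\tilde y_j})\ip{u_i}{\zeta_j}\Bigr)^2\ge c\,t\,\|\zeta_0\|_t^2 .
\end{equation}

For a small $c_1=c_1(d,q)\in(0,1)$, a random unit vector $v_0$ satisfies $|\ip{v_0}{y_j-y_0}|\ge c_1\|y_j-y_0\|$ for all $j\ge1$ with positive probability. Fix such a vector, set $c_2:=c_1/(4\sqrt d)$, and define
\[
E^\pm:=\bigl\{u=(v,\beta):\ \|v-v_0\|_\infty\le c_2,\ \ \pm\ip u{\tilde y_0}/t\in[c_2/2,c_2]\bigr\}.
\]
For $u\in E^\pm$ and $j\ge1$,
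\[
\bigl|\ip u{\tilde y_j}-\ip{v_0}{y_j-y_0}\bigr|\le|\ip u{\tilde y_0}|+|\ip{v-v_0}{y_j-y_0}|\le\tfrac{c_1}2\|y_j-y_0\| .
\]
So the sign of $\ip u{\tilde y_j}$ is constant on $E^+\cup E^-$. Moreover, $|\ip u{\tilde y_j}|\ge c_2t/2>\|v\|r$ for every $j\ge0$, so $u_i\in E^\pm$ implies $i\notin I$. Consequently there is a single vector $\zeta'$ such that the inner sum in \eqref{eq:lnd} equals $\ip{u_i}{\zeta'}$ for $u_i\in E^-$, and equals $\ip{u_i}{\zeta'+\zeta_0}$ for $u_i\in E^+$. One of these two vectors, call it $\zeta$, has $\|\zeta\|_t\ge\|\zeta_0\|_t/2$.

Use coordinates $(v,\tau)$ with $\tau=\ip u{\tilde y_0}/t$. The corresponding set $E^\pm$ is a box with sides at least $c_2/2$, and $\ip u\zeta=t\lambda\tau+\ip vz$ is a linear form with gradient of norm $\|\zeta\|_t$. Hence $|\ip u\zeta|\ge c\|\zeta\|_t$ at some corner, and also on a sub-box of constant side length at that corner. In the original coordinates, this sub-box is a parallelepiped of volume $ct$ in a bounded region, so its Gaussian measure is at least $ct$. Since $nt\ge C\ln n$, by (R2) it contains at least $cnt$ of the $u_i$. This proves \eqref{eq:lnd}.
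\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Set $L:=(n/h)^{\gamma/(d+2)}$, which exceeds any fixed multiple of $\ln^3n$ for large $n$. Call a quantity \emph{negligible} if it is $O((h/n)^M)$ for every fixed $M$.

Tile $\Omega$ by congruent cubes $Q$ of diameter $r\in[r_0,2r_0]$, where $r_0:=\max\{1/n,h^{2/3}\}$. Let $X_Q$ be the part of the integral over $Q$. Let $y_Q$ be the center of $Q$, let $\ell_Q:=\ell_{y_Q}$, and let $I_Q$ index the hyperplanes meeting $Q$. On $Q$, the remainder $e_Q:=g-\ell_Q$ depends only on $(a_i)_{i\in I_Q}$. Thus $X_Q$ is measurable with respect to the $\sigma$-field $\cF_Q$ generated by $\ell_Q$ and $(a_i)_{i\in I_Q}$. Call two cubes \emph{separated} if their centers are at distance at least $Lr$.

\emph{Step 1: a good event.} Write $\nabla g(y):=\nabla\ell_y$ for every $y$, and let $\cG$ be the event that
\begin{equation}\label{eq:good}
\|\nabla g(y)\|\le L,\qquad\|\nabla g(x)-\nabla g(y)\|\le L\sqrt{\|x-y\|+1/n}\qquad\text{for all }x,y\in\Omega .
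\end{equation}
The matrix $J$ takes $O(n^d)$ values. By (R3), Lemma~\ref{lem:geom}, and \eqref{eq:tail} with $\lambda=\sqrt L$, the probability $\Pr[\cG^c]\le Cn^{2d}e^{-L/2}$ is negligible. Also, $\sum_Q|X_Q|\le C\|w\|$. By Cauchy--Schwarz, the indicator $\one_\cG$ may therefore be inserted into or removed from the moments below at negligible cost.

\emph{Step 2: a single cube.} On $\cG$,
\begin{equation}\label{eq:single}
|X_Q|\le CLhr^{d-1}.
\end{equation}
By Fubini's theorem, it suffices to show $\int|\partial_lg|\,|K'(g/h)|\le CLh$ along every segment of $Q$ parallel to the $l$th axis. An interval on which $g$ is monotone contributes at most $h\|K'\|_{L_1}$. If $r_0=1/n$, then by Lemma~\ref{lem:geom} the segment consists of at most $C\ln n$ such intervals. If $r_0=h^{2/3}$, then either $g$ is monotone on the segment or $\partial_lg$ takes both signs on it. In the latter case \eqref{eq:good} gives $|\partial_lg|\le L\sqrt{2r}$ throughout, and the integral is at most $CLr^{3/2}\le CLh$.

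Since $1+\frac23(d-1)\ge\frac{d+1}2$, it holds that $hr^{d-1}\le Ch^{d+1}R(h,n)$. The theorem will thus follow from
\begin{equation}\label{eq:goal}
\|X\|_{L_q(G)}\le CL^{d+2}\bigl(hr^{d-1}+h^{(d+1)/2}\bigr).
\end{equation}
If $Lr>1$, there are at most $CL^d$ cubes, and \eqref{eq:single} already gives \eqref{eq:goal}. Assume from now on that $Lr\le1$.

\emph{Step 3: an isolated cube.} Suppose $Q$ is separated from each of $Q_1,\dots,Q_{q-1}$. Condition on all the $\cF_{Q_j}$, on $(a_i)_{i\in I_Q}$, and on $\nabla\ell_Q$. This determines $g$ on $Q$ up to the additive constant $\ell_Q(y_Q)$. By Lemma~\ref{lem:lnd}, that constant is conditionally Gaussian with variance at least $c(Lr)^3\ge cL^3h^2$. Since $K'$ contains only frequencies $|\lambda|\ge1$, the conditional mean of $K'(g(y)/h)$ is $O(e^{-cL^3})$ for every $y\in Q$. Hence $\E[X_Q\prod_jX_{Q_j}]$ is negligible.

\emph{Step 4: conditional second moments.} Let $Q_1,\dots,Q_k$ be cubes with $0\le k\le q$, and let $\cF$ be generated by $\cF_{Q_1},\dots,\cF_{Q_k}$. The claim is that
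\begin{equation}\label{eq:second}
\sum_{Q\text{ separated from all }Q_j}\E\bigl[\one_\cG X_Q^2\bigm|\cF\bigr]\le CL^3h^{d+1}.
\end{equation}
Suppose $k\ge1$. Group the cubes $Q$ according to the nearest of the centers $y_{Q_j}$, and the value $t\in\{Lr,2Lr,4Lr,\dots\}$ with $t\le\|y_Q-y_{Q_j}\|<2t$. There are at most $C\ln n\le L$ groups. Fix one, and define the $\cF$-measurable quantities
\[
\Gamma:=\|\nabla\ell_{Q_j}\|+2L\sqrt t,\qquad
S:=\bigl\{y:\ \|y-y_{Q_j}\|\le3t,\ \ |\ell_{Q_j}(y)|\le7Lt^{3/2}\bigr\}.
\]
The set $S$ is a ball intersected with a slab, so its volume satisfies
\begin{equation}\label{eq:slab}
|S|\le Ct^{d-1}\min\bigl\{t,\ Lt^{3/2}/\|\nabla\ell_{Q_j}\|\bigr\}\le CLt^{d+1/2}/\Gamma .
\end{equation}

Let $Q$ be in the group, and suppose $\cG$ holds. Then $\Gamma\le CL$, and \eqref{eq:good} gives, on $Q$,
\[
\|\nabla g\|\le\Gamma,\qquad\|\nabla e_Q\|\le2\Gamma,\qquad|g-\ell_{Q_j}|\le6Lt^{3/2}.
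\]
In particular $|g|\ge Lt^{3/2}\ge Lh$ on $Q\setminus S$. As $K'$ is a Schwartz function, that part of $X_Q$ is negligible. On $Q\cap S$, split $\nabla g=\nabla\ell_Q+\nabla e_Q$. In the notation of Lemma~\ref{lem:planch} with $e=e_Q$, this gives
\[
\one_\cG X_Q^2\le C\,\one[\Gamma\le CL]\,\Gamma^2\sum_{l=0}^dY_{F_l}\bigl(\ell_Q(y_Q),\nabla\ell_Q\bigr)^2+\text{negligible}.
\]
Here $F_l:=\ip V{e_l}\one_S$ for $l\ge1$, and $F_0$ is $\ip V{\nabla e_Q}\one_S/(2\Gamma)$ clipped to $[-1,1]$.

Condition further on $(a_i)_{i\in I_Q}$. This fixes $e_Q$ and every $F_l$. By Lemma~\ref{lem:lnd}, the pair $(\ell_Q(y_Q),\nabla\ell_Q)$ has conditional density at most $Ct^{-(d+3)/2}$. Lemma~\ref{lem:planch} now gives
\[
\E[\one_\cG X_Q^2\mid\cF]\le C\,\one[\Gamma\le CL]\,\Gamma^2t^{-(d+3)/2}h^{d+1}|Q\cap S|+\text{negligible}.
\]
By \eqref{eq:slab}, the main terms sum over the group to at most $CL^2t^{(d-2)/2}h^{d+1}$. This is at most $CL^2h^{d+1}$ because $d\ge2$. Summing over the groups proves \eqref{eq:second}. For $k=0$, the same computation applies with $S=\Omega$, $\Gamma=L$, and $t=1$.

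Let $M_k$ be the sum of $\E\prod_{j\le k}X_{Q_j}^2$ over all $k$-tuples of pairwise separated cubes. By \eqref{eq:second} and Step 1, $M_{k+1}\le CL^3h^{d+1}M_k+\text{negligible}$. Thus $M_k\le C(L^3h^{d+1})^k$ for $k\le q/2$.

\emph{Step 5: the $q$th moment.} Expand $\E X^q=\sum\E\prod_{i\le q}X_{Q_i}$. For each tuple, join two indices by an edge if their cubes are not separated. There are $O(n^{dq})$ tuples, so by Step 3 those with an isolated index have negligible total.

Any other tuple has $k\le q/2$ connected components, each of size at least two. On $\cG$, a component $D$ satisfies
\[
\prod_{i\in D}|X_{Q_i}|\le(CLhr^{d-1})^{|D|-2}\sum_{i\in D}X_{Q_i}^2 .
\]
Multiplying out these sums selects one cube from each component, and the selected cubes are pairwise separated. Every other cube lies within $qLr$ of a selected one, so each selection arises from at most $CL^{dq}$ tuples. Therefore
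\[
\E X^q\le CL^{dq}\sum_{k=1}^{q/2}(Lhr^{d-1})^{q-2k}(L^3h^{d+1})^k+\text{negligible},
\]
which gives \eqref{eq:goal}.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:transport}}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $\psi_\parallel:=\ip{\psi(y)}{\psi(x)}/\|\psi(x)\|$ and $\psi_\perp:=\operatorname{dist}(\psi(y),\R\psi(x))$. By Lemma~\ref{lem:geom}, both are $C$-Lipschitz in $x$. The coordinates of $\psi$ are nonnegative and the last one is $1$, so $c\le\psi_\parallel\le C$. If $\|\psi(y)-\mu\psi(x)\|=\psi_\perp$, the last coordinate shows $|1-\mu|\le\psi_\perp$. Hence $\|\psi(y)-\psi(x)\|\le C\psi_\perp$, and so $\psi_\perp\ge c\|x-y\|$.

Write $g(x)=\|\psi(x)\|Z$ and $g(y)=\psi_\parallel Z+\psi_\perp Z'$, with $Z,Z'$ independent standard Gaussians of density $\varphi$. Integrating over $Z'$,
\begin{equation}\label{eq:kernel}
\kappa_h^z(x,y)=h^{-d-1}\int\nu(\lambda)\,e^{-\lambda^2\psi_\perp^2/(2h^2)}\int_{-z/\|\psi(x)\|}^\infty\sin(\lambda\psi_\parallel t/h)\,\varphi(t)\,dt\,d\lambda .
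\end{equation}
Replacing $z$ by $0$ changes the inner integral by at most $|z|$, which gives the third bound. For $\mathcal I(\mu):=\int_0^\infty\sin(\mu t)\varphi(t)dt$ and $\mu\ge c$, integration by parts gives
\[
\mathcal I(\mu)=\frac1{\sqrt{2\pi}\,\mu}+O(\mu^{-2}),\qquad\mathcal I'(\mu)=O(1/\mu).
\]
The first two bounds follow from these estimates, \eqref{eq:kernel}, and the chain rule.

Now let $h\le t_0$. Each $o(1)$ below is as $n\to\infty$, uniformly in $x$, $h$, and the regular layer. Put $v:=y-x$. By the first bound, the region $\|v\|>h\ln n$ contributes $o(1)$ to $\cA_h1(x)$. On the remaining ball, Lemma~\ref{lem:geom} gives $\|J(y)-J(x)\|=o(1)$, and thus $\psi(y)=\psi(x)+J(x)(v,0)+o(\|v\|)$. With (R3), this yields
\[
\psi_\parallel^2=(1+o(1))(\|x\|^2+2),\qquad
\psi_\perp^2=(1+o(1))\Bigl(\|v\|^2-\frac{\ip vx^2}{\|x\|^2+2}\Bigr).
\]
The last quadratic form has determinant $2/(\|x\|^2+2)$. Integrating \eqref{eq:kernel} over $v$,
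\[
\cA_h1(x)=o(1)+h^{-d-1}\int\nu(\lambda)\,(2\pi)^{d/2}\Bigl(\frac h\lambda\Bigr)^d\sqrt{\frac{\|x\|^2+2}2}\cdot\frac h{\sqrt{2\pi}\,\lambda\sqrt{\|x\|^2+2}}\,d\lambda .
\]
By the normalization in \eqref{eq:K}, this equals $1+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\|f\|_*\le1$. With $\Pi$ the projection onto $\B$, extend $f$ to $\R^d$ by
\[
f^\circ(y):=f(\Pi y)\min\{1,\sigma(2-\|y\|)\},\qquad\bar f:=f^\circ-f^\circ(\cdot-4e_1).
\]
Then $\bar f=f$ on $\B$, and $\|\bar f\|_*\le C$ on $\R^d$. Let $\chi$ be a smooth even probability density supported in $\B$, and write $\chi_t:=t^{-d}\chi(\cdot/t)$. Then $\chi_1-\chi_2=\dv\Xi$, where $\Xi(y):=\int_1^2t^{-d-1}y\,\chi(y/t)\,dt$ is smooth, compactly supported, and has integral zero. With $t_j:=2^{-j}t_0$, define
\begin{align*}
F_0&:=\bar f*\chi_{t_0},&V_0&:=h_0^{-1}e_1\int_0^4(f^\circ*\chi_{t_0})(\cdot-te_1)\,dt,\\
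F_j&:=\bar f*(\chi_{t_j}-\chi_{2t_j}),&V_j&:=\theta^{-1}\bar f*\Xi_{t_j}\qquad(j\ge1).
\end{align*}
Then $\sum_jF_j=\bar f$ and $F_j=h_j\dv V_j$, and the stated support and size bounds hold. Moreover, $\|F_j\|_\infty\le C2^{-j\alpha}$ and $\Lip F_j\le C2^{-j\alpha}/t_j$. These last constants, and those in the rest of the proof, do not depend on $\theta$.

Define the linear map $Tf:=\sum_j\cA_{h_j}F_j$. On $\B$, $Tf-f=\sum_j(D_j'+D_j'')$, where
\[
D_j'(x):=\int_\Omega\kappa^0_{h_j}(x,y)\bigl(F_j(y)-F_j(x)\bigr)dy,\qquad D_j'':=F_j\cdot(\cA_{h_j}1-1).
\]
By Lemma~\ref{lem:kernel}, both sequences satisfy bounds of the form
\[
\|D_j\|_\infty\le a\,2^{-j\alpha},\qquad\Lip D_j\le b\,2^{-j\alpha}/t_j,\qquad a\le b.
\]
For $D_j'$ one may take $(a,b)=(C\theta,C)$, and for $D_j''$ one may take $(a,b)=(Co_n,C/\theta)$. For any such sequence,
\[
\sum_j|D_j(x)-D_j(y)|\le\sum_j2^{-j\alpha}\min\Bigl\{2a,\ b\,2^j\frac{\|x-y\|}{t_0}\Bigr\}\le Ca^{1-\alpha}b^\alpha\Bigl(\frac{\|x-y\|}{t_0}\Bigr)^\alpha ,
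\]
and $\sum_j\|D_j\|_\infty\le Ca$. Therefore $\|Tf-f\|_*\le C(\theta^{1-\alpha}+o_n^{1-\alpha}\theta^{-\alpha})$. Choose $\theta$ small and then $n$ large, so that this is at most $1/2$. Then $T$ is invertible on the H\"older space with norm $\|\cdot\|_*$, and $\|T^{-1}\|\le2$. Applying the construction to $T^{-1}f$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Set $\Lambda:=n/\delta$, $\gamma':=\gamma/(d+4)$, and $\alpha:=1/(1+\gamma')$, and fix an even $q\ge(d+2)/\gamma'$.

Subdividing segments shows $|f(x)-f(y)|\le\eps+\eps\|x-y\|/\delta$. Hence
\[
f_1(x):=\frac\eps2+\inf_{y\in\B}\Bigl(f(y)+\frac\eps\delta\|x-y\|\Bigr)
\]
is $(\eps/\delta)$-Lipschitz, lies within $\eps/2$ of $f$, and has $\|f_1\|_*\le C\eps/\delta$. Decompose $f_1$ by Lemma~\ref{lem:decomp}. Each of the following four steps adds error at most $\eps/8$.

\emph{Truncation.} By Lemma~\ref{lem:kernel}, $\|\cA_{h_j}F_j\|_\infty\le C2^{-j\alpha}\eps/\delta$. Choose $j_*$ with $c\delta\le2^{-j_*\alpha}\le\delta$ so that the terms $j>j_*$ sum to at most $\eps/8$. For large $n$, the scale $h_*:=h_{j_*}$ satisfies
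\[
\delta\ge h_*\ge ct_0\delta^{1+\gamma'}\ge\delta\Lambda^{-\gamma'}.
\]
Define
\[
p_0(w):=\sum_{j\le j_*}h_j^{-d-1}\int_\Omega F_j\,K(g/h_j)\,dy
=-\sum_{j\le j_*}h_j^{-d-1}\int_\Omega\ip{V_j}{\nabla g}K'(g/h_j)\,dy ,
\]
so that $\E\,p_0(w)\sigma'(g(x))=\sum_{j\le j_*}\cA_{h_j}F_j(x)$.

\emph{Shifting.} For $|z|\le\delta\Lambda^{-\gamma}$, Lemma~\ref{lem:kernel} shows that replacing $\sigma'(g(x))$ by $\sigma'(g(x)+z)$ changes this expectation by at most
\[
C|z|\sum_{j\le j_*}\|F_j\|_\infty/h_j\le C|z|\eps/h_*\le C\eps\Lambda^{\gamma'-\gamma}\le\eps/8 .
\]

\emph{Clipping.} Apply Theorem~\ref{thm:cancel} with exponent $\gamma'$ to each term of $p_0$, noting $n/h_j\le\Lambda^2$. Since $R(h/2,n)\ge2^{3/2}R(h,n)$, the resulting sum is dominated by its last term. Also $R(h_*,n)\le\Lambda^{d\gamma'}R(\delta,n)$. Thus, for large $n$,
\[
\|p_0\|_{L_q(G)}\le\frac{C\eps\Lambda^{2\gamma'}}{\delta t_0}\sum_{j\le j_*}2^{-j\alpha}R(h_j,n)\le\eps\Lambda^{(d+3)\gamma'}R(\delta,n)=B\Lambda^{-\gamma'}.
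\]
Let $p_1$ be $p_0$ clipped to $[-B,B]$. Since $B\le\eps\Lambda^{d+1}$,
\[
\E|p_0-p_1|\le B^{1-q}\,\E|p_0|^q\le B\Lambda^{-q\gamma'}\le\eps/\Lambda\le\eps/8 .
\]

\emph{Rounding.} The functions $w\mapsto\sigma'(\ip w{\psi(x)}+z)$ with $x\in\B$ and $|z|\le1$ form a compact subset of $L_1(G)$. So there is a partition of $\R^{n+1}$ into small cubes for which each of them is within $\eps/(16B)$ of its conditional expectation, in $L_1(G)$. On each cube, let $p$ take the values $\pm B$ in such proportions that it has the same $G$-mean as $p_1$. As $|p-p_1|\le2B$, replacing $p_1$ by $p$ changes each expectation by at most $\eps/8$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:lower}}

Both proofs use the following consequence of Jensen's inequality. If $a_1,\dots,a_{n_l}$ are standard Gaussian vectors independent of a matrix $Z$, then for each fixed integer $q\ge1$,
\begin{equation}\label{eq:jensen}
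\E\Bigl(\frac2{n_l}\sum_i\|a_i^\top Z\|^2\Bigr)^q\le C\,\E\|Z\|_F^{2q}.
\end{equation}
Since $\sigma$ is $1$-Lipschitz, moments of values, differences, and derivatives therefore grow by at most a constant factor per layer, whatever the widths.

\begin{proof}[Proof of Lemma~\ref{lem:rms}]
Suppose first that a random vector-valued function $U$ on $\cX$ satisfies
\begin{equation}\label{eq:half}
\E\|U(x)\|^2\le M,\qquad\E\|U(x)-U(y)\|^2\le M\|x-y\| .
\end{equation}
Extending $U$ by zero gives $\E\int\|U(x+e_1/k)-U(x)\|^2dx\le CM/k$. On $[k,2k]^d$, the multiplier $e^{i\xi_1/k}-1$ has modulus at least $c$. Plancherel's theorem then gives $\E\|\widehat U(\xi)\|^2\le CMk^{-d-1}$. It remains to check \eqref{eq:half} in the two cases of the lemma.

Let $\Delta_j:=\|\psi_j(x)-\psi_j(y)\|$. By \eqref{eq:jensen}, $\E\|\psi_j(x)\|^4\le C$ and $\E\Delta_j^2\le C\|x-y\|^2$ for $j\le H$. Since $N(x;W)=\frac\eps{\sqrt2}\sum_{i\le m}s_i\psi_H(x)_i$, averaging over the signs gives \eqref{eq:half} for $N$ with $M=C\eps^2$.

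Now fix a node in layer $l$. For $j\ge l$, let $Z_j(x)$ be the Jacobian of the first $n_j$ coordinates of $\psi_j(x)$ with respect to its weights. Averaging over the signs,
\[
\E\|U(x)\|^2=\tfrac{\eps^2}2\E\|Z_H(x)\|_F^2,\qquad
\E\|U(x)-U(y)\|^2=\tfrac{\eps^2}2\E\|Z_H(x)-Z_H(y)\|_F^2 .
\]
Let $(a,b)$ be a row of $W_j$, with bias $b$. Given $a$ and the lower layers, its activations at $x$ and $y$ differ with probability at most $|\ip{(a,0)}{\psi_{j-1}(x)-\psi_{j-1}(y)}|$, because $b$ has density at most one.

The matrix $Z_l(x)$ has at most one nonzero row, namely $\sqrt{2/n_l}\,\psi_{l-1}(x)^\top$ times the activation of the node. Thus $\E\|Z_l(x)\|_F^4\le C/n_l^2$, and
\[
\E\|Z_l(x)-Z_l(y)\|_F^2\le\frac C{n_l}\E\bigl[\Delta_{l-1}^2+\|\psi_{l-1}(x)\|^2\Delta_{l-1}\bigr]\le\frac{C\|x-y\|}{n_l}.
\]
For $j>l$, each row of $Z_j(x)$ is $\sqrt{2/n_j}\,a^\top Z_{j-1}(x)$ times an activation. So \eqref{eq:jensen} gives $\E\|Z_j(x)\|_F^4\le C/n_l^2$, and
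\[
\E\|Z_j(x)-Z_j(y)\|_F^2\le4\,\E\|Z_{j-1}(x)-Z_{j-1}(y)\|_F^2+C\,\E\bigl[\|Z_{j-1}(x)\|_F^2\,\Delta_{j-1}\bigr].
\]
By Cauchy--Schwarz, the last term is at most $C\|x-y\|/n_l$. Induction on $j$ gives \eqref{eq:half} with $M=C\eps^2/n_l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
\emph{The event $\mathcal E$.} Each layer cuts a region into at most $(n+1)^d$ regions. So $\psi_l$ has at most $(n+1)^{dl}$ affine pieces $x\mapsto J\tilde x$. Condition on the first $l$ layers, where $l\le H-2$. By \eqref{eq:tail}, a union bound, and $n\le k$, with probability at least $1-1/(Hk)$ every row $w$ of $W_{l+1}$ and every such $J$ satisfy $\|J^\top w\|\le C\sqrt{\ln k}\,\|J\|_F$. The pieces of $\psi_{l+1}$ then have $\|J'\|_F^2\le1+C\ln k\cdot\max_J\|J\|_F^2$. On the intersection $\mathcal E$ of these events,
\begin{equation}\label{eq:lip}
\sup_\cX\|\psi\|+\Lip\psi\le C\ln^Hk .
\end{equation}

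\emph{Counting vertices.} Consider the nodes of the first $H-1$ layers together with $g$, at most $n+1$ nodes in all. Start from the relatively open faces of $\cX$, and process the nodes layer by layer, splitting every cell according to the sign in $\{-,0,+\}$ of the preactivation. Each preactivation is continuous, and is affine on the cells present at its turn. The result is therefore a polyhedral complex. A split lowers dimension by at most one, and only where the preactivation vanishes. Hence at a vertex lying in a $j$-dimensional face $F$ of $\cX$, at least $j$ preactivations vanish.

Fix $F$ and a set $I$ of nodes, with bias vector $b_I$. Modify the network by setting the outputs of the nodes in $I$ to zero, and let $-Y(x)\in\R^I$ list their preactivations without bias in the modified network. The map $Y:F\to\R^I$ is piecewise affine and independent of $b_I$. If all original preactivations in $I$ vanish at $x$, then the two networks agree at $x$, so $Y(x)=b_I$.

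If $|I|=j+1$, the image of $Y$ is a null set, so almost surely there is no such $x$. If $|I|=j\ge1$, then since $b_I$ has density at most one, the area formula bounds the expected number of such $x$ by $\E\int_F|\det\nabla Y|$. This is at most $C$, by Hadamard's inequality and \eqref{eq:jensen} applied to one-sided directional derivatives.

Summing over $F$ and $I$, the expected number of vertices is at most $Cn^d$. A vertex in $\partial\cX\cup\{g=0\}$ has $j<d$ or $g\in I$, so the expected number of these is at most $Cn^{d-1}$.

Almost surely, exactly $j$ preactivations vanish at each vertex in a $j$-dimensional face. That vertex is thus in the closure of at most $3^j2^{d-j}$ cells. Now pass to the barycentric subdivision, whose simplices correspond to chains of cells. Let $M_d$ be the number of its $d$-simplices. Let $M_{d-1}$ be the number of $(d-1)$-simplices subdividing the $(d-1)$-cells that lie in $\partial\cX\cup\{g=0\}$. Each of these chains starts at a vertex, and boundedly many start at any one vertex. Hence
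\[
\E M_d\le Cn^d,\qquad\E M_{d-1}\le Cn^{d-1}.
\]

\emph{The Fourier transform.} Extend $U$ by zero outside $\cX$. It is affine on each $d$-cell, and jumps only across $\partial\cX\cup\{g=0\}$. Its distributional derivative $\partial_1U$ therefore has two parts. On each of the $M_d$ simplices it has the constant density $\sigma'(g)\partial_1\psi$. On each of the $M_{d-1}$ simplices it has surface density $\psi$ times a constant in $[-1,1]$.

Apply Lemma~\ref{lem:simplex} with $j=d$ to the first part. For the second part, apply it with $j=d-1$ to the component of $\xi$ tangent to the simplex; the normal component affects only the phase, and ranges over an interval of length $Ck$. On $\mathcal E$, by \eqref{eq:lip},
\[
k\int_{[k,2k]^d}\|\widehat U(\xi)\|\,d\xi\le\int_{[k,2k]^d}\|\xi_1\widehat U(\xi)\|\,d\xi\le C\,(M_d+kM_{d-1})\ln^{d+H+1}k .
\]
Taking expectations, using $n\le k$, and dividing by $k^{d+1}$ completes the proof.
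\end{proof}

\end{document}
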